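# Joint inclusion probabilities determine almost every fixed size determinantal sampling design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first and second order inclusion probabilities of a determinantal sampling design give only the moduli of the entries of its kernel. We prove that, when the sample size is fixed, they nevertheless determine the design among all determinantal designs. This holds for every population size, every sample size, and every kernel outside a closed set of measure zero. Equivalently, almost every complex orthogonal projection matrix is determined by the moduli of its entries, up to the obvious symmetries. The inclusion probabilities of higher order are rational functions of those of order one and two, and the reconstruction is stable. The result extends to designs whose size takes two values, and fails for three.

## 1 Introduction

A sampling design assigns a probability to every subset of a finite population, but it is usually described by far fewer numbers. These are its first and second order inclusion probabilities, which give the Horvitz–Thompson estimator and its variance. In general they are far from determining the design.

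Loonis and Mary (2019) introduced determinantal sampling designs, a family indexed by Hermitian matrices. They asked when such a design has the same first and second order inclusion probabilities as simple random sampling, and showed that this amounts to the existence of an equiangular tight frame. This article studies the corresponding question of uniqueness, for arbitrary inclusion probabilities. It has three parts:

- do the first and second order inclusion probabilities identify a determinantal design?
- are the probabilities of higher order given by formulas in these?
- do close inclusion probabilities force close designs?

For fixed size designs, all three answers are positive outside a set of measure zero. Section 2 states the main theorem, relates it to earlier work and gives it an algebraic form. Section 3 studies the effect of adding one unit to the population. Section 4 proves the theorem by induction on the population size. Section 5 derives the formulas and the stability, and then treats random sizes and real kernels.

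## 2 Definition and main result

### 2.1 Definition

Let $U=\{1,\dots,N\}$ and let $K$ be a complex Hermitian matrix indexed by $U$, with eigenvalues in $[0,1]$. The design $DSD(K)$ is the law of a random subset $\mathbb S$ such that $pr(s\subseteq\mathbb S)=\det(K_{|s})$ for all $s\subseteq U$. In particular,
$$\pi_k=K_{kk},\qquad \pi_{kl}=\pi_k\pi_l-|K_{kl}|^2\quad(k\ne l).\tag{1}$$
The size $\sharp\mathbb S$ is distributed as a sum of independent Bernoulli variables whose parameters are the eigenvalues of $K$ (Hough et al. 2006, Theorem 7). The design therefore has fixed size $n$ exactly when $K$ is an orthogonal projection of rank $n$.

**Definition 2.1 (Pair-determined design).** A determinantal design is *pair-determined* if no other determinantal design has the same $\pi_k$ and $\pi_{kl}$.

**Example 2.1 (Three units).** Let $N=3$, $K_{kk}=1/2$ and $|K_{kl}|=1/4$ for $k\neq l$. Every choice of phases gives a valid kernel, and
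$$pr(\mathbb S=U)=\frac{1+\cos\varphi}{32},\qquad \varphi=\arg(K_{12}K_{23}K_{31}).$$
None of these random size designs is pair-determined.

**Example 2.2 (Half samples).** If all $\pi_k$ equal $1/2$, the complementary design $DSD(I-K)$ has the same $\pi_k$ and $\pi_{kl}$ as $DSD(K)$. The $(6,3)$-simple design of Loonis and Mary gives different probabilities to $\{1,2,3\}$ and $\{4,5,6\}$. It thus has fixed size and is not pair-determined.

### 2.2 Fixed size designs

We give the set of orthogonal projections of rank $n$ its unitarily invariant probability measure.

**Theorem 2.1 (Identification).** *Let $0<n<N$. There is a closed set of measure zero such that every orthogonal projection $K$ of rank $n$ outside this set has the following property. If $DSD(K')$ has the same first and second order inclusion probabilities as $DSD(K)$, then*
$$K'=DKD^{-1}\quad\text{or}\quad K'=D\overline KD^{-1}$$
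*for a diagonal unitary matrix $D$. In particular, $DSD(K)$ is pair-determined.*

By Sard's theorem and the coarea formula, the conclusion holds for almost every kernel with prescribed diagonal $\Pi$, for almost every admissible $\Pi$.

There is little redundancy in the data. Up to diagonal conjugation, the kernels depend on $2n(N-n)-N+1$ real parameters. For $2\le n\le N-2$, the linear identities satisfied by all fixed size designs leave $\binom N2-1$ free inclusion probabilities. The surplus is
$$\tfrac12\left((N-2n)^2+N-4\right).$$
When $N=2n$, this is only $n-2$, for about $2n^2$ unknowns.

The earlier identification results for kernels that we know of use probabilities of order at least three. Loewy (1986) gives conditions under which a matrix is determined by all its principal minors. Rising, Kulesza and Taskar (2015) and Urschel et al. (2017) recover a real kernel from minors attached to cycles. Chien and Waldron (2016) classify finite frames by cyclic products of inner products. Reconstruction from moduli alone was studied for general and for symmetric unitary matrices by Auberson, Martin and Mennessier (1991), who found discrete and continuous ambiguities. Theorem 2.1 concerns the Hermitian unitary matrix $2K-I$. To our knowledge it is new.

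Two ideas in the proof are borrowed. The first is that a generic configuration shares its stresses with every configuration having the same measurements. It comes from the theory of global rigidity (Connelly 2005; Gortler, Healy and Thurston 2010). The second is the dimension count used in generic phase retrieval (Balan, Casazza and Edidin 2006).

### 2.3 Algebraic formulation

Write $N=n+m$ with $n,m\ge1$, and drop the Hermitian condition:
$$X_{n,m}=\{K\in\mathcal M_N(\mathbb C):K^2=K,\ \operatorname{tr}K=n\}.$$
This set is a single conjugacy class. It is a smooth irreducible affine variety of dimension $2nm$, and its tangent vectors at $K$ are the commutators $[G,K]$. Its points can be written
$$K=A(B^TA)^{-1}B^T,\tag{2}$$
where $A,B$ are $N\times n$ matrices. We denote their rows by $a_k^T$ and $b_k^T$.

For any square matrix $L$, set
$$f(L)=\big((L_{kk})_k,\ (L_{kl}L_{lk})_{k<l}\big).$$
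The matrices *equivalent* to $L$ are $DLD^{-1}$ and $DL^TD^{-1}$, with $D$ diagonal and invertible. They have the same image under $f$ and the same principal minors as $L$.

A property holds at a *generic* point of an irreducible variety if it holds on a nonempty Zariski open set. We use the dimension theorem for fibres and the following standard facts over $\mathbb C$ (see Harris 1992).

- **(G1)** A constructible subset of an irreducible variety, or else its complement, contains a nonempty open set. Images of constructible sets under morphisms are constructible.
- **(G2)** Let $F$ be a morphism from a smooth irreducible variety to $\mathbb C^q$, and let $Z$ be the closure of its image. At a generic point $y$, the point $F(y)$ is smooth on $Z$ and $dF_y$ maps onto $T_{F(y)}Z$. Consequently, a covector annihilating the image of $dF_y$ annihilates that of $dF_{y'}$ whenever $F(y')=F(y)$.
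- **(G3)** A regular function that is constant on the generic fibres of such a morphism $F$ is a rational function of $F$.
- **(G4)** The kernel of a linear map depending regularly on a point has minimal dimension on an open set, over which it forms a vector bundle.

**Theorem 2.2 (Identification of idempotents).** *For generic $K\in X_{n,m}$, every $K'\in X_{n,m}$ with $f(K')=f(K)$ is equivalent to $K$.*

**Proof of Theorem 2.1 from Theorem 2.2.** The unitary group is Zariski dense in $GL_N(\mathbb C)$, so the orthogonal projections are Zariski dense in $X_{n,m}$. They form a connected real analytic manifold. A proper Zariski closed subset therefore meets them in a closed set of measure zero. We may thus assume that $K$ is generic, and in particular has no zero entry.

The mean and variance of the sample size depend only on the $\pi_k$ and $\pi_{kl}$. Hence $K'$ is also a projection of rank $n$. By (1), $f(K')=f(K)$, so $K'$ is equivalent to $K$. Since $|K'_{kl}|=|K_{kl}|\ne0$, the entries of $D$ have equal moduli, and $D$ can be taken unitary. $\Box$

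The map $K\mapsto I-K$ shows that Theorem 2.2 is symmetric in $n$ and $m$. We first settle the cases that start the induction.

**Lemma 2.1 (Small ranks).** *Theorem 2.2 holds if $\min(n,m)\le2$.*

**Proof.** Assume $n\le m$ and normalize (2) so that $B^TA=I_n$. The matrices $R_k=b_ka_k^T$ satisfy
$$\sum_kR_k=I_n,\qquad \operatorname{tr}R_k=K_{kk},\qquad \operatorname{tr}(R_kR_l)=K_{kl}K_{lk}.$$
Define $R'_k$ in the same way from $K'$. If $n=1$, then $R'_k=R_k$.

If $n=2$, then $N\ge4$ and the $R_k$ generically span $\mathcal M_2(\mathbb C)$. The two families have the same Gram matrix, of rank 4, for the trace form. So $R_k\mapsto R_k'$ extends to a linear isometry fixing $I_2$. These isometries form the group $O_3(\mathbb C)$, which is generated by the conjugations and the transposition.

In both cases, after transposing $K'$ if necessary, we have $R'_k=QR_kQ^{-1}\neq 0$ for some invertible $Q$. Then $a_k'^T=c_ka_k^TQ^{-1}$ and $b'_k=c_k^{-1}Qb_k$ for scalars $c_k$. This gives $K'_{kl}=c_kK_{kl}c_l^{-1}$. $\Box$

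## 3 Adding a unit to the population

### 3.1 Decomposition of the kernel

For $K\in X_{n,m}$, let
$$C(K)=\{uw^T\ne0:\ Ku=u,\ w^TK=w^T\}.$$
This is a smooth cone of dimension $2n-1$. Its tangent vectors at $uw^T$ are the matrices $\dot uw^T+u\dot w^T$ with $K\dot u=\dot u$ and $\dot w^TK=\dot w^T$. The pairs $(K,M)$ with $M\in C(K)$ form a smooth irreducible variety $Y_{n,m}$, on which we define
$$F(K,M)=\big(f(K-M),\ \operatorname{diag}M\big).$$
Two pairs are *equivalent* if they differ by a simultaneous diagonal conjugation, possibly combined with a simultaneous transposition. The map $F$ takes the same value on equivalent pairs.

**Lemma 3.1 (Decomposition).** *The elements of $X_{n,m+1}$ whose first diagonal entry $p$ is neither $0$ nor $1$ are exactly the matrices*
$$\widetilde K=\begin{pmatrix}p&(1-p)w^T\\ u&K-uw^T\end{pmatrix},\qquad (K,uw^T)\in Y_{n,m},\quad p=w^Tu\notin\{0,1\}.\tag{3}$$
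*If $F$ determines a generic point of $Y_{n,m}$ up to equivalence, then Theorem 2.2 holds for $(n,m+1)$.*

**Proof.** Call $L$ the lower right block. The equation $\widetilde K^2=\widetilde K$ reads
$$w^Tu=p,\qquad Lu=(1-p)u,\qquad w^TL=(1-p)w^T,\qquad L^2=L-(1-p)uw^T.\tag{4}$$
Given the first relation, the others say that $K=L+uw^T$ is idempotent and fixes $u$ and $w^T$. Also $\operatorname{tr}K=\operatorname{tr}\widetilde K$.

Set $M=uw^T$. The data $f(\widetilde K)$ consist of $p=\operatorname{tr}M$, $(1-p)\operatorname{diag}M$ and $f(K-M)$, so they determine $F(K,M)$. The pair $(K,M)$ determines $\widetilde K$ up to the change $(u,w)\mapsto(cu,w/c)$, which is a diagonal conjugation. Equivalent pairs give equivalent matrices. Finally, the map $\widetilde K\mapsto(K,M)$ is dominant, so generic properties of the pair hold for generic $\widetilde K$. $\Box$

### 3.2 Stresses

We identify a complex symmetric matrix $\theta$ with the linear form
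$$\langle\theta,f(L)\rangle=\sum_k\theta_{kk}L_{kk}+\sum_{k<l}\theta_{kl}L_{kl}L_{lk}$$
on the target of $f$. Let $\theta[L]$ be the matrix with diagonal entries $\theta_{kk}$ and off-diagonal entries $\theta_{kl}L_{kl}$. Then
$$\langle\theta,df_L(\dot L)\rangle=\operatorname{tr}(\theta[L]\dot L).\tag{5}$$

**Definition 3.1 (Stress).** A *stress* of $K\in X_{n,m}$ is a symmetric matrix $\theta$ such that $\theta[K]$ commutes with $K$. The space of stresses is denoted by $S(K)$.

By (5), the stresses are the covectors that annihilate $df_K(T_KX_{n,m})$. If $K$ has no zero entry, its diagonal conjugates form a manifold of dimension $N-1$ on which $f$ is constant. Hence
$$\dim S(K)\ \ge\ \binom{N+1}2-(2nm-N+1)=\frac{(m-n)^2+3N-2}{2}.\tag{6}$$

### 3.3 Recovering the added unit

For a vector $x$, let $D_x$ be the diagonal matrix with diagonal $x$. The next lemma recovers $M$ when $K$ is known. If $N\ge2n$, this is generic phase retrieval. If $N=2n-1$, the diagonal of $M$ supplies only as many equations as unknowns, and we also use the stresses.

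**Lemma 3.2 (Recovery).** *Let $(K,M)$ be generic in $Y_{n,m}$.*

1. *Any $\min(N,2n-1)$ of the diagonal entries, viewed as functions on $C(K)$, have independent differentials at $M$.*
2. *Suppose $n\ge3$ and $m\ge n-1$. If $M'\in C(K)$ satisfies $\operatorname{diag}M'=\operatorname{diag}M$ and $\operatorname{tr}(\theta[K]M')=\operatorname{tr}(\theta[K]M)$ for all $\theta\in S(K)$, then $M'=M$.*

**Proof.** Use (2) and write $M=A\alpha\beta^TB^T$ with $\alpha,\beta\in\mathbb C^n$, so that $M_{kk}=(a_k^T\alpha)(b_k^T\beta)$. It suffices to argue for generic $(A,B,\alpha,\beta)$.

The forms $R\mapsto a^TRb$ span the dual of $\mathcal M_n(\mathbb C)$. Their restrictions therefore span the dual of the tangent space to the rank one matrices at $\alpha\beta^T$. We can thus choose up to $2n-1$ pairs $(a_k,b_k)$ giving independent differentials. This is an open condition, which proves point 1.

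For point 2, write $M'=A\alpha'\beta'^TB^T$ and suppose $M'\ne M$. The common diagonal has no zero entry. If $\alpha'$ were proportional to $\alpha$, we could assume $\alpha'=\alpha$, and the diagonal would give $B\beta'=B\beta$. So $\alpha,\alpha'$ are independent, and likewise $\beta,\beta'$.

Let $\mathcal I$ be the variety of tuples $(A,B,\alpha,\beta,\alpha',\beta')$ with these two independence properties and with
$$(a_k^T\alpha)(b_k^T\beta)=(a_k^T\alpha')(b_k^T\beta')\qquad(k\in U).$$
The group $GL_n\times GL_n$ acts transitively on the quadruples $(\alpha,\beta,\alpha',\beta')$. The fibre over a quadruple is a product of $N$ quadrics of rank 4. Hence $\mathcal I$ is irreducible, of dimension $4n+N(2n-1)$.

Project $\mathcal I$ to the space of $(A,B,\alpha,\beta)$, which has dimension $2nN+2n$. Nonempty fibres have dimension at least 1, because $(\alpha',\beta')$ can be replaced by $(c\alpha',\beta'/c)$. If $N\ge2n$, the projection is not dominant, and point 2 follows.

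Now let $N=2n-1$ and suppose that point 2 fails. Restrict $\mathcal I$ to the open set where $K$ is defined and $\dim S(K)$ is minimal. The stress equations define a closed subset there, by (G4). This subset projects dominantly, so its dimension is at least $2nN+2n+1=\dim\mathcal I$. It is therefore the whole open set. Thus, for generic $K$ and every stress $\theta$, the function $M\mapsto\operatorname{tr}(\theta[K]M)$ is constant on the generic fibres of the dominant map $\operatorname{diag}:C(K)\to\mathbb C^N$. By (G3), it is a rational function of $\operatorname{diag}M$.

For generic $K$, a nonzero vector in the range of $K$ or of $K^T$ has at most $n-1$ zero entries. Since $2n-2<N$, no element of $C(K)$ has zero diagonal. Compactness and homogeneity then give $\|M\|\le c\,\|\operatorname{diag}M\|$ on $C(K)$. Our rational function is thus bounded by a multiple of the norm, so it is a linear form. As $C(K)$ spans $K\mathcal M_N(\mathbb C)K$, this means that $K\theta[K]K=KD_xK$ for some $x$. Consequently the linear map
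$$S(K)\ni\theta\longmapsto K\theta[K]K\tag{7}$$
has rank at most $N$.

We claim that its kernel has dimension at most 1. If $\theta$ is in the kernel, then $K\theta[K]=\theta[K]K=0$. So the columns of $\theta[K]$ lie in the range of $P=I-K$, and its rows lie in the row space of $P$. Decompose $P\in X_{m,n}$ as in (3) with respect to unit 1. This gives a generic pair $(P_1,uw^T)\in Y_{m,n-1}$, on $2m$ units.

Set $y=(\theta_{1l})_{l\ne1}$. Deleting the first coordinate maps the range of $P$ into that of $P_1$, and similarly for row spaces. The first column and row of $\theta[K]$ therefore give
$$P_1D_yu=D_yu,\qquad w^TD_yP_1=w^TD_y.$$
Hence $[D_y,uw^T]$ is tangent to $C(P_1)$ and has zero diagonal. It vanishes by point 1. Since $u$ and $w$ have no zero entry, $y$ is constant.

The same holds for every unit, so all off-diagonal entries of $\theta$ equal one number $\gamma$. The matrix $\theta[K]+\gamma P$ is then diagonal, and its product with $K$ is zero. It must vanish, which proves the claim.

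It follows from (7) that $\dim S(K)\le N+1=2n$. But (6) gives $\dim S(K)\ge3n-2>2n$, a contradiction. $\Box$

### 3.4 Counting stresses

The following two lemmas show that the stresses give many independent equations for each row of a kernel. For $K\in X_{n,m}$ and $u$ in the range of $K$, set
$$S_0(K,u)=\{\theta\in S(K):\ \theta_{1l}=0\text{ for all }l,\ \ \theta[K]u=0\}.$$
Let $\nu(n,m)$ be the minimal dimension of this space. By (G4), it is attained for generic $(K,u)$.

**Lemma 3.3.** *If $e=m-n\ge-1$, then $\nu(n,m)\le e(e+1)/2$.*

**Proof.** Taking $u_2\neq0$ shows that $\nu(1,1)=0$. We prove that
$$\nu(n,m+1)\le\nu(n,m)+(m-n+1)_+,\qquad \nu(n+1,m)\le\nu(n,m)+(n-m)_+.\tag{8}$$
These inequalities give $\nu=0$ along the path $(1,1),(2,1),(2,2),(3,2),\dots$. The first then gives $\nu(n,n+e)\le1+\dots+e$.

Fix a generic pair $(K,u)$ and $c\in\{0,1\}$. Let $y$ and $z^T$ be generic right and left eigenvectors of $K$ for the eigenvalue $1-c$. Add a unit labelled 0, and set
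$$G=(2c-1)\begin{pmatrix}0&-z^T\\y&0\end{pmatrix},\qquad u_t=\exp(tG)\binom cu,$$
$$K_t=\exp(tG)\begin{pmatrix}c&0\\0&K\end{pmatrix}\exp(-tG)=\begin{pmatrix}c&tz^T\\ty&K\end{pmatrix}+O(t^2).$$
Then $K_t\in X_{n+c,\,m+1-c}$ and $K_tu_t=u_t$. Choose subspaces of $S_0(K_t,u_t)$ of dimension $\nu(n+c,m+1-c)$. Along a sequence $t\to0$, they converge to a subspace $E$ of the same dimension.

Write an element of $E$ as $\begin{pmatrix}\delta&x^T\\x&\theta\end{pmatrix}$. Passing to the limit in the defining equations gives
$$\theta\in S_0(K,u),\qquad x_1=0,\qquad c\delta=0.$$
Dividing the off-diagonal blocks of the commutation relation by $t$ gives, in the limit,
$$(K-cI)D_xy=(\theta[K]-\delta I)y,\qquad z^TD_x(K-cI)=z^T(\theta[K]-\delta I).$$
It remains to bound the dimension of the subspace of $E$ where $\theta=0$.

If $c=0$, the vector $x'=x+\delta\mathbf 1$ determines $(x,\delta)$, because $x_1=0$. It satisfies $KD_{x'}y=0$ and $z^TD_{x'}K=0$. In other words, $x'$ is a linear relation among the differentials of the $N$ diagonal entries on $C(K)$ at $yz^T$. By Lemma 3.2(1), these relations form a space of dimension $(N-2n+1)_+=(m-n+1)_+$.

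If $c=1$, then $\delta=0$. The vector $x$ is a relation among the differentials of only $N-1$ diagonal entries on $C(I-K)$. These relations form a space of dimension $(N-2m)_+=(n-m)_+$. This proves (8). $\Box$

For $(K,M)\in Y_{n,m}$, let $S^+(K,M)$ be the space of pairs $(\theta,x)\in S(K)\times\mathbb C^N$ such that
$$\operatorname{tr}\big((D_x-\theta[K])\dot M\big)=0\quad\text{for all }\dot M\in T_MC(K).\tag{9}$$
Equivalently, $K(D_x-\theta[K])M=M(D_x-\theta[K])K=0$.

**Lemma 3.4 (Large supports).** *Let $m\ge n-1$ and let $(K,M)$ be generic. Fix $k\in U$. If a nonzero vector $(t_l)_{l\ne k}$ satisfies*
$$\sum_{l\ne k}(\theta_{kl}-x_l)\,t_l=0\quad\text{for all }(\theta,x)\in S^+(K,M),$$
*then it has more than $N/2$ nonzero entries.*

**Proof.** Write $M=uw^T$ and $e=m-n$. On $S^+(K,M)$, consider the map $\rho_k(\theta,x)=(\theta_{kl}-x_l)_{l\ne k}$. Condition (9) imposes at most $2n-1$ equations, so (6) gives
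$$\dim S^+(K,M)\ge\frac{e^2+3N-2}2+e+1.$$

Suppose that $\rho_1(\theta,x)=0$ and $x=0$. Then $\theta_{1l}=0$ for $l\ne1$, and (9) gives $\theta[K]u=K\theta[K]u=0$. The first coordinate of this equation is $\theta_{11}u_1=0$, so $\theta\in S_0(K,u)$. Hence $\dim\ker\rho_1\le N+\nu(n,m)$. By Lemma 3.3,
$$\operatorname{rank}\rho_1\ge\frac{e^2+3N-2}2+e+1-N-\frac{e(e+1)}2=\frac{N+e}2=m.$$

Some $m$ coordinates of $\rho_1$ are therefore independent linear forms on $S^+(K,M)$. This is an open condition on the set where $\dim S^+$ is minimal. Permutations of the units preserve that set, and they act transitively on the pairs $(k,s)$ with $s\subseteq U\setminus\{k\}$ and $\sharp s=m$. So at a generic point, *any* $m$ coordinates of *any* $\rho_k$ are independent.

The vector $t$ is a relation among the coordinates of $\rho_k$. It has at least $m+1$ nonzero entries, and $2(m+1)>N$. $\Box$

## 4 Proof of the identification theorem

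We let the inclusion probability of the added unit tend to zero. The main difficulty is that $X_{n,m}$ is not compact, so a second solution could escape to infinity. We exclude this by showing that each stress imposes a *linear* equation on each row and each column of that solution.

### 4.1 Linear equations

**Lemma 4.1.** *Let $(K',uw^T)\in Y_{n,m}$, with $p=w^Tu\ne0$, and set $L=K'-uw^T$. Suppose that the covector $(\theta,x)$ annihilates the image of $dF$ at this point. Then, for every $k$,*
$$\sum_{l\ne k}\big((1-p)\theta_{kl}-x_l\big)L_{kl}u_l=c_ku_k,\qquad \sum_{l\ne k}\big((1-p)\theta_{kl}-x_l\big)w_lL_{lk}=c_kw_k,$$
*where $c_k=(L_{kk}-p)x_k-(1-p)\theta_{kk}+w^TD_xu$.*

**Proof.** Set $\Omega=\theta[L]$, $M=uw^T$ and $\kappa=w^TD_xu$. By (5), every tangent vector satisfies $\operatorname{tr}(\Omega\dot L)+\operatorname{tr}(D_x\dot M)=0$. Apply this to simultaneous conjugations of $L$ and $M$, and to the rescaling of $M$ with $K'$ fixed. We obtain
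$$[L,\Omega]+[M,D_x]=0,\qquad w^T\Omega u=\kappa.$$
Applying the first identity to $u$ gives
$$\big(L-(1-p)I\big)\Omega u=pD_xu-\kappa u.$$
By (4), $(L-pI)\big(L-(1-p)I\big)=(1-p)(pI-M)$. Multiplying the previous equation by $L-pI$ therefore yields
$$(1-p)(p\,\Omega u-\kappa u)=p(L-pI)D_xu-(1-2p)\kappa u.$$
After division by $p$, this becomes
$$(1-p)\Omega u=(L-pI)D_xu+\kappa u.$$
Its $k$th coordinate is the first equation of the lemma. The second follows by transposition. $\Box$

### 4.2 Local coordinates

Suppose that Theorem 2.2 holds for $(n,m)$, and let $K$ be generic. The generic fibres of $f$ have dimension $N-1$. The closure $Z$ of $f(X_{n,m})$ thus has dimension $2nm-N+1$.

Let $\Sigma$ be a small neighbourhood of $K$ in the set
$$\{\widehat K\in X_{n,m}:\ \widehat K_{1l}=K_{1l}\text{ for }l\ge2\}.$$
Since $K$ has no zero entry, $\Sigma$ is a manifold complementary to the diagonal conjugates of $K$. Every point of $X_{n,m}$ near $K$ is brought into $\Sigma$ by a diagonal conjugation near the identity. By (G2), $f$ maps $\Sigma$ biholomorphically onto a neighbourhood of the smooth point $f(K)$ in $Z$.

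Choose holomorphic coordinates $(g,h)$ on the target of $f$, near $f(K)$, in which $Z=\{h=0\}$. Then $g\circ f$ is a chart on $\Sigma$. The differentials at $f(K)$ of the components of $h$ form a basis $(\theta^i)$ of $S(K)$.

### 4.3 The induction

**Proof of Theorem 2.2.** By symmetry and Lemma 2.1, it suffices to pass from $(n,m)$ to $(n,m+1)$ when $n\ge3$ and $m\ge n-1$.

Suppose that the theorem holds for $(n,m)$ and fails for $(n,m+1)$. By Lemma 3.1 and (G1), there is a nonempty Zariski open set $O\subseteq Y_{n,m}$ in which every point shares its image under $F$ with an inequivalent point. Shrink $O$ so that (G2) holds for $F$ on $O$.

Fix a generic $(K,M)\in O$. In particular, Lemmas 3.2 and 3.4 and Section 4.2 apply, $\operatorname{tr}M\ne0$, and $\mu=\operatorname{diag}M$ has no zero entry. For all but finitely many $\varepsilon$, the point $(K,\varepsilon M)$ belongs to $O$. For these $\varepsilon$, choose a pair $(K_\varepsilon,\varepsilon M_\varepsilon)$, not equivalent to $(K,\varepsilon M)$, with
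$$F(K_\varepsilon,\varepsilon M_\varepsilon)=F(K,\varepsilon M).\tag{10}$$
Since $\operatorname{diag}M_\varepsilon=\mu$, a diagonal conjugation lets us assume $M_\varepsilon=\mathbf 1\mu^T$.

*Step 1: a rescaled map.* For $\widehat K\in\Sigma$, $\widehat M$ in a bounded part of $C(\widehat K)$, and small $\varepsilon$, define
$$\Phi_\varepsilon(\widehat K,\widehat M)=\Big(g\big(f(\widehat K-\varepsilon\widehat M)\big),\ \ \varepsilon^{-1}h\big(f(\widehat K-\varepsilon\widehat M)\big),\ \ \operatorname{diag}\widehat M\Big).$$
As $h(f(\widehat K))=0$, this map extends holomorphically to $\varepsilon=0$. By (5),
$$\Phi_0(K,\widehat M)=\Big(g(f(K)),\ \ \big(-\operatorname{tr}(\theta^i[K]\widehat M)\big)_i,\ \ \operatorname{diag}\widehat M\Big).\tag{11}$$
The differential of $\Phi_0$ at $(K,M)$ is injective. Indeed, if it vanishes on $(\dot K,\dot M)$, the first block gives $\dot K=0$. The third block then gives $\dot M=0$, by Lemma 3.2(1) and $N\ge2n-1$. There is consequently a neighbourhood of $(K,M)$ on which $\Phi_\varepsilon$ is injective for all small $\varepsilon$.

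*Step 2: lifting stresses.* We show that each $(\theta,x)\in S^+(K,M)$ is a limit of covectors $(\theta_\varepsilon,x_\varepsilon)$ that annihilate the image of $dF$ at $(K_\varepsilon,\varepsilon M_\varepsilon)$.

Write $\theta=\sum_i\eta_i\theta^i$. By (9) and (11), the covector $(0,\eta,x)$ annihilates $d\Phi_0(0,\dot M)$ for every $\dot M\in T_MC(K)$. Since $g\circ f$ is a chart, there is a vector $\xi$ such that $(\xi,\eta,x)$ annihilates the whole image of $d\Phi_0$.

The differential of $\Phi_\varepsilon$ at $(K,M)$ is injective and continuous in $\varepsilon$. Its image is therefore annihilated by covectors $(\xi_\varepsilon,\eta_\varepsilon,x_\varepsilon)$ that tend to $(\xi,\eta,x)$. Set
$$\theta_\varepsilon=\varepsilon\,\xi_\varepsilon\cdot dg+\eta_\varepsilon\cdot dh,$$
the differentials being taken at $f(K-\varepsilon M)$. Then $\theta_\varepsilon\to\theta$.

Multiplying the annihilation relation by $\varepsilon$ shows that $(\theta_\varepsilon,x_\varepsilon)$ annihilates the image of $dF$ at $(K,\varepsilon M)$. Restricting to $\Sigma$ loses nothing here, because $F$ is invariant under diagonal conjugation. By (10) and (G2), the same covector annihilates the image of $dF$ at $(K_\varepsilon,\varepsilon M_\varepsilon)$.

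*Step 3: $K_\varepsilon$ stays bounded as $\varepsilon\to0$.* Set $L_\varepsilon=K_\varepsilon-\varepsilon M_\varepsilon$. Suppose that, along a sequence $\varepsilon\to0$, we have $\|L_\varepsilon\|\to\infty$ and $L_\varepsilon/\|L_\varepsilon\|\to J\ne0$. Since $f(L_\varepsilon)=f(K-\varepsilon M)$ is bounded,
$$J_{kl}J_{lk}=0\quad\text{for all }k,l,\text{ including }k=l.\tag{12}$$

Apply Lemma 4.1 to the covectors of Step 2, with $u=\mathbf 1$, $w=\varepsilon\mu$ and $p=\varepsilon\operatorname{tr}M$. The numbers $c_k$ stay bounded. Divide the first equation by $\|L_\varepsilon\|$ and the second by $\varepsilon\|L_\varepsilon\|$. In the limit,
$$\sum_{l\ne k}(\theta_{kl}-x_l)J_{kl}=0,\qquad \sum_{l\ne k}(\theta_{kl}-x_l)\mu_lJ_{lk}=0$$
for all $k$ and all $(\theta,x)\in S^+(K,M)$. By Lemma 3.4, every nonzero row and every nonzero column of $J$ has more than $N/2$ nonzero entries.

Choose $k,l$ with $J_{kl}\ne0$. The supports of row $k$ and column $l$ meet, so $J_{kj}J_{jl}\ne0$ for some $j$. Row $j$ and column $j$ are then both nonzero, so their supports also meet. This contradicts (12).

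*Step 4: conclusion.* Along a sequence $\varepsilon\to0$, the pairs $(K_\varepsilon,M_\varepsilon)$ converge to some $(K',M')\in Y_{n,m}$. By (10), $f(K')=f(K)$. By the induction hypothesis, $K'$ is equivalent to $K$.

Applying one fixed equivalence to all the pairs, we may assume $K'=K$. Further diagonal conjugations, tending to the identity, bring $K_\varepsilon$ into $\Sigma$. Equation (10) now gives
$$\Phi_\varepsilon(K_\varepsilon,M_\varepsilon)=\Phi_\varepsilon(K,M).$$
In the limit, $\Phi_0(K,M')=\Phi_0(K,M)$. By (11) and Lemma 3.2(2), $M'=M$.

So $(K_\varepsilon,M_\varepsilon)$ eventually lies in the neighbourhood of Step 1, where $\Phi_\varepsilon$ is injective. It then equals $(K,M)$. This contradicts the choice of an inequivalent pair. $\Box$

## 5 Consequences and other classes of designs

### 5.1 Higher order probabilities and stability

**Corollary 5.1 (Rational formulas).** *Fix $0<n<N$. For every $s\subseteq U$, there is a rational function $r_s$ such that*
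$$pr(s\subseteq\mathbb S)=r_s\big((\pi_k)_k,(\pi_{kl})_{k<l}\big)$$
*for almost every determinantal design of fixed size $n$.*

**Proof.** By Theorem 2.2, the function $K\mapsto\det(K_{|s})$ is constant on the generic fibres of $f$. Apply (G3) and (1). The denominator does not vanish identically on $X_{n,m}$, so it vanishes on a null set of orthogonal projections. $\Box$

**Corollary 5.2 (Stability).** *For almost every orthogonal projection $K$ of rank $n$, there is a constant $c(K)$ such that every determinantal design $DSD(K')$ satisfies*
$$d_{TV}\big(DSD(K),DSD(K')\big)\le c(K)\,\delta.$$
*Here $d_{TV}$ is the total variation distance, and $\delta$ is the largest of the differences $|\pi_k-\pi'_k|$ and $|\pi_{kl}-\pi'_{kl}|$.*

**Proof.** Let $K$ be generic. If no such constant exists, there are kernels $K_j$ whose designs are at distance greater than $j\delta_j$ from $DSD(K)$. Then $\delta_j\to0$.

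The variance $\sum_i\lambda_i(1-\lambda_i)$ of the size under $DSD(K_j)$ is $O(\delta_j)$. Rounding the eigenvalues to 0 or 1 thus moves $K_j$ by $O(\delta_j)$. For large $j$, it gives a projection $P_j$ of rank $n$ with $f(P_j)-f(K)=O(\delta_j)$.

A subsequence of $(P_j)$ converges to a matrix equivalent to $K$, by Theorem 2.2. Its terms are therefore eventually equivalent to points of $\Sigma$. By Section 4.2, these points are within $O(\delta_j)$ of $K$. The probability of each sample is a linear combination of principal minors, so the distance between the designs is $O(\delta_j)$. This is a contradiction. $\Box$

For instance, suppose that $T$ independent samples are drawn from such a design, and that only the frequencies of single units and of pairs are recorded. A determinantal design that best fits these frequencies in the maximum norm then estimates the whole law with expected error $O(T^{-1/2})$ in total variation.

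### 5.2 Random sample sizes

When $\sum_k\pi_k$ is not an integer, the size takes at least two values. Identification survives this amount of randomness, but in general no more. Below, "almost every" refers to any smooth positive measure on the manifold of kernels considered.

**Theorem 5.1 (Two sizes and three sizes).**

1. *Among the kernels with exactly one eigenvalue in $(0,1)$, counted with multiplicity, almost every one defines a pair-determined design.*
2. *Let $N=2r+2$ with $r\ge1$. Consider the kernels with eigenvalues $0$ and $1$, each of multiplicity $r$, and two distinct eigenvalues in $(0,1)$. Almost every one shares its $\pi_k$ and $\pi_{kl}$ with uncountably many different designs of this class.*

**Proof.** A kernel as in point 1 can be written $L=K-uu^*$, where $K$ is an orthogonal projection of some rank $n$, $Ku=u$, and $p=\|u\|^2\in(0,1)$. It extends to the orthogonal projection
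$$\widetilde K=\begin{pmatrix}p&\sqrt{1-p}\,u^*\\ \sqrt{1-p}\,u&L\end{pmatrix}.$$
The extensions of $L$ form a circle, parametrized by the phase of $u$. By Fubini's theorem, almost every $L$ has an extension to which Theorem 2.1 applies.

Let $L'$ give the same $\pi_k$ and $\pi_{kl}$ as $L$. The expectation of the nonnegative variable $(\sharp\mathbb S-n)(\sharp\mathbb S-n+1)$ is then zero under both designs. So $L'$ has the same form as $L$, with the same $n$ and $p$. Moreover,
$$(1-p)|u_k|^2=L_{kk}-\sum_l|L_{kl}|^2.$$
The extensions of $L$ and $L'$ thus have the same image under $f$. They are equivalent, and so are $L$ and $L'$.

The kernels in point 2 form a connected real analytic manifold of dimension $N^2-2r^2$. Near almost every point, no entry vanishes and $f$ has constant rank. The fibre of $f$ there has dimension at least
$$N^2-2r^2-\binom{N+1}2=(N-1)+r.$$
Within this fibre, the design determines the numbers $\operatorname{Re}(K_{1k}K_{kl}K_{l1})$, through its third order inclusion probabilities. Once the first row is made positive, at most two values remain for each entry. The kernels of a given design thus lie in finitely many manifolds of dimension $N-1$. Countably many designs cannot fill the fibre. $\Box$

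### 5.3 Real kernels and prescribed probabilities

For $2\le n\le N-2$, real kernels form a null set even after diagonal conjugation, so Theorem 2.1 does not apply to them. Within the real class, however, there is a direct argument.

**Proposition 5.1 (Real kernels).** *For almost every real orthogonal projection $K$ of rank $n$, every real kernel with the same $\pi_k$ and $\pi_{kl}$ defines the same design.*

**Proof.** We may assume $N\ge3$ and $0<n<N$. A competing kernel is a projection with entries $\sigma_{kl}K_{kl}$, where $\sigma$ is a symmetric sign matrix with unit diagonal. There are finitely many such $\sigma$. If one of them yields a projection for a set of $K$ of positive measure, then by analyticity it does so for all real $K$ of rank $n$.

Given three units $j,k,l$, choose $K$ diagonal outside them, and equal on them to $\frac13\mathbf 1\mathbf 1^T$ or to $I_3-\frac13\mathbf 1\mathbf 1^T$. At least one of these choices is compatible with the rank. The $(k,l)$ entry of the idempotence equation gives $\sigma_{kj}\sigma_{jl}=\sigma_{kl}$. Hence $\sigma_{kl}=\sigma_{1k}\sigma_{1l}$ for all $k,l$, and the competing kernel is a diagonal conjugate of $K$. $\Box$

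Three questions are left open. We do not know whether a generic real kernel can have an inequivalent complex competitor. The proof provides no efficient algorithm for evaluating the functions $r_s$. Finally, Theorem 2.1 covers almost every vector of prescribed inclusion probabilities, but not a vector fixed in advance. Example 2.2 shows that equal probabilities carry an additional symmetry when $N=2n$. The case of equal probabilities with $N\ne2n$ is not settled here.

## References

Auberson, G., Martin, A. and Mennessier, G. (1991). On the reconstruction of a unitary matrix from its moduli. *Communications in Mathematical Physics*, 140, 523–542.

Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 20, 345–356.

Chien, T.-Y. and Waldron, S. (2016). A characterization of projective unitary equivalence of finite frames and applications. *SIAM Journal on Discrete Mathematics*, 30, 976–994.

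Connelly, R. (2005). Generic global rigidity. *Discrete and Computational Geometry*, 33, 549–563.

Gortler, S. J., Healy, A. D. and Thurston, D. P. (2010). Characterizing generic global rigidity. *American Journal of Mathematics*, 132, 897–939.

Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

Hough, J. B., Krishnapur, M., Peres, Y. and Virág, B. (2006). Determinantal processes and independence. *Probability Surveys*, 3, 206–229.

Loewy, R. (1986). Principal minors and diagonal similarity of matrices. *Linear Algebra and its Applications*, 78, 23–64.

Loonis, V. and Mary, X. (2019). Determinantal sampling designs. *Journal of Statistical Planning and Inference*, 199, 60–88. arXiv:1510.06618.

Rising, J., Kulesza, A. and Taskar, B. (2015). An efficient algorithm for the symmetric principal minor assignment problem. *Linear Algebra and its Applications*, 473, 126–144.

Urschel, J., Brunel, V.-E., Moitra, A. and Rigollet, P. (2017). Learning determinantal point processes with moments and cycles. *Proceedings of the 34th International Conference on Machine Learning*.
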